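# A short proof of the adaptive minimax testing rate in the discrete regression scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed with noise at $n$ equispaced points of $[0,1]$. The null hypothesis is a class with $\delta$-entropy $O(\delta^{-r})$, and the alternatives are Hölder functions of unknown smoothness $\beta$, separated from this class in $L_2$. Gayraud and Pouet (2005) state that the adaptive minimax rate of testing is $(n/\sqrt{\log\log n})^{-2\beta/(4\beta+1)}$. We give short proofs of the upper bound, for their own test, and of the lower bound. The first needs no tail assumption beyond a fourth moment, and the second needs no entropy assumption. The published upper bound requires one correction: we prove it when $2\beta r\le 1$, and we show by a counterexample that it is false without this condition. In the remaining range the same proof gives a slower rate, whose exponent is optimal.

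*Key words or phrases:* Adaptive testing – Composite null hypothesis – Metric entropy – Minimax rate of testing – Symmetrization

## 1. Introduction

Checking the specification of a regression model means testing a composite null hypothesis. In the minimax theory of Ingster (1993), one asks how far a smooth function must be from the null hypothesis to be detected. For a simple null hypothesis, unknown smoothness replaces $n$ by $n/\sqrt{\log\log n}$ in the rate: see Spokoiny (1996) for white noise and Ingster (2000) for densities. Gayraud and Pouet (2005), hereafter GP, treat discrete regression with non-Gaussian errors and a null class restricted through its entropy. Their upper bound combines a fine net, a truncation of the errors and Bernstein's inequality. Their lower bound uses a second net and a partition of the scales into nearly independent groups. Both import steps from Gayraud and Pouet (2001). The closest later argument known to us is Proposition 2 of Bull and Nickl (2013). It analyses a test of the same kind for densities of known smoothness greater than $1/2$, by slicing the null class and applying Talagrand's inequality, together with an exponential inequality for $U$-statistics. The rate found there is the larger of the detection rate and the estimation rate in the null class.

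The present paper rests on three simplifications. First, we work with one norm, the quadratic mean of the suprema over the bins of the test. Lagrange interpolation in this norm handles the bias, the discretization and the missing diagonal of the statistic together. Second, we project the differences $f-f_0$ onto a sphere of this norm. One symmetrization and one entropy integral then control the whole null class, with no truncation, slicing or Talagrand inequality. Third, in the lower bound we use bumps with vanishing moments. Every function drawn from the prior is then an alternative, and all pairs of scales are summed in one geometric series. No result of GP or of Gayraud and Pouet (2001) is used.

Theorem 1 of GP cannot be proved exactly as printed, because its assumptions admit null classes for which no test attains the announced rate. We determine the values of the entropy exponent and of the smoothness for which it is true, and prove it for all of them.

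Sections 2 and 3 describe the problem and the test. The results are stated in Section 4, and Section 5 discusses the correction and the origin of the arguments. Section 6 contains the proofs, except for two lemmas proved in the Appendix.

## 2. Model and adaptive minimax framework

We observe
$$Y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n,$$
where $x_i\in[0,1]$ and $x_i-x_{i-1}=1/n$. Let $H(\beta,C)$ be the class of functions on $[0,1]$ such that $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le C|x-y|^{\beta-\ell}$, with $\ell=\lceil\beta\rceil-1$. By Taylor's formula, on an interval of length $h$ such a function is within $Ch^\beta$ of a polynomial of degree at most $\ell$. The class $\Sigma(\beta,C,M)$ consists of the $f\in H(\beta,C)$ with $\|f\|_\infty\le M$ and, if $\beta>1$, also $\|f'\|_\infty\le M$.

The unknown $\beta$ lies in $\mathcal T=[\beta_\star,\beta^\star]$, where $1/4<\beta_\star<\beta^\star$. As in GP, the null hypothesis is $f\in\mathcal F_0$ for a given class $\mathcal F_0\subset\Sigma(\beta^\star,C,M)$. The alternatives are
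$$\Lambda_\beta(\epsilon)=\Big\{f\in\Sigma(\beta,C,M):\ \inf_{f_0\in\mathcal F_0}\|f-f_0\|_2\ge\epsilon\Big\}.$$
Put
$$t_n=\sqrt{\log\log n},\qquad v_\beta=(n/t_n)^{-2\beta/(4\beta+1)},$$
and, for a test $\tilde\Delta_n$ with values in $\{0,1\}$,
$$\mathcal R_n(\tilde\Delta_n,a)=\sup_{f_0\in\mathcal F_0}\mathbb P_{f_0}(\tilde\Delta_n=1)+\sup_{\beta\in\mathcal T}\ \sup_{f\in\Lambda_\beta(av_\beta)}\mathbb P_f(\tilde\Delta_n=0).$$

**Definition 1.** We call $(v_\beta)$ the *adaptive minimax rate of testing* if $\inf_{\tilde\Delta_n}\mathcal R_n(\tilde\Delta_n,a)$ tends to $0$ for some $a>0$ and to $1$ for some other $a>0$.

Throughout, $p=\lceil\beta^\star\rceil$ and $n$ is large enough. We write $\lesssim$ for an inequality up to a constant. Constants, and the threshold on $n$, may depend on the fixed parameters of the problem and on the law of $\xi_1$. They never depend on $\beta$, $f$ or $f_0$.

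## 3. Test Procedure

For an integer $m$, divide $[0,1]$ into the bins $A_k=[(k-1)/m,k/m)$, $1\le k\le m$, the last one being closed. Let $I_k=\{i:x_i\in A_k\}$ and $n_k=\operatorname{card}I_k$. For $m\le n/2$,
$$|n_k-n/m|\le1,\qquad n/(2m)\le n_k\le 2n/m. \tag{1}$$
For $y\in\mathbb R^n$ set
$$Q_m(y)=\frac m{n^2}\sum_{k=1}^m\ \sum_{i,j\in I_k,\ i\ne j}y_iy_j .$$
When a function is used as a vector, it stands for its values at the design points. The test of GP is
$$\Delta_n=\mathbb I\Big\{\max_{m\in\mathcal M}\ \inf_{f_0\in\mathcal F_0}T_{m,f_0}\ge\rho_n\Big\},\qquad T_{m,f_0}=\frac{n\,Q_m(Y-f_0)}{\sqrt m\,\hat\sigma_n^2}, \tag{2}$$
where $\rho_n=\sqrt8\,t_n$ and $\hat\sigma_n^2=\frac1{2(n-1)}\sum_{i=2}^n(Y_i-Y_{i-1})^2$.

The set $\mathcal M$ consists of the integers $m_\beta=\lfloor(n/t_n)^{2/(4\beta+1)}\rfloor$, for $\beta$ in a grid of $\mathcal T$ with step of order $1/\log n$. We use only three of its properties: it lies in $[m_{\beta^\star},m_{\beta_\star}]$, it has $O(\log n)$ elements, and every $m_\beta$, $\beta\in\mathcal T$, is within a constant factor of one of them. In particular, both $m$ and $n/m$ exceed a fixed positive power of $n$ on $\mathcal M$.

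## 4. Assumptions and Results

We use the following assumptions.

**(A1.Sup)** The $\xi_i$ are i.i.d. and centered, with unknown variance $\sigma^2>0$ and $\mathbb E\xi_1^4<\infty$.

**(A1.Inf)** The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma^2>0$.

**(E)** There are $K>0$ and $0<r\le1/2$ such that, for $0<\delta\le1$, the $\delta$-entropy of $\mathcal F_0$ is at most $K\delta^{-r}$. Here the $\delta$-entropy is the logarithm of the number of supremum-norm balls of radius $\delta$ needed to cover the class.

*Remark 1.* In place of (E), GP make two assumptions. One is a tail condition (A2.Sup) on the errors, with a parameter $\kappa\in(0,1)$. The other, (A3), bounds the $\delta$-entropy by $\delta^{-r}$ with
$$r<\frac{2\beta_\star(1-\kappa)(1+4\beta^\star)}{(16+8\kappa)\beta_\star\beta^\star+2(2\beta^\star+\kappa\beta_\star)}. \tag{3}$$
The right-hand side is at most $(8\beta_\star\beta^\star+2\beta_\star)/(16\beta_\star\beta^\star+4\beta^\star)\le1/2$. Hence (A3) implies (E).

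The first result is the upper bound.

**Theorem 1.** (Upper bound) *Under (A1.Sup), the test (2) satisfies*
$$\sup_{f_0\in\mathcal F_0}\mathbb P_{f_0}(\Delta_n=1)\to0. \tag{4}$$
*Assume also (E), and let $w_\beta=\max\{v_\beta,(n/t_n)^{-1/(2+r)}\}$. Then there is a constant $A$ such that*
$$\sup_{\beta\in\mathcal T}\ \sup_{f\in\Lambda_\beta(Aw_\beta)}\mathbb P_f(\Delta_n=0)\to0. \tag{5}$$
*We have $w_\beta=v_\beta$ whenever $2\beta r\le1$. In particular, $\mathcal R_n(\Delta_n,A)\to0$ if $2\beta^\star r\le1$.*

The second is Theorem 2 of GP, without its entropy assumption.

**Theorem 2.** (Lower bound) *Assume (A1.Inf). Suppose that some $\tilde f_0\in\mathcal F_0$ belongs to $\Sigma(\beta,C',M')$ for all $\beta\in\mathcal T$, where $C'<C$ and $M'<M$. Then there is $a>0$ such that $\inf_{\tilde\Delta_n}\mathcal R_n(\tilde\Delta_n,a)\to1$.*

The last shows that the second term of $w_\beta$ cannot be removed.

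**Proposition 1.** *Assume (A1.Inf). Let $0<r\le\min(1/2,1/\beta^\star)$ and $\nu>1/(2+r)$. There is a class $\mathcal F_0\subset\Sigma(\beta^\star,C,M)$, independent of $n$ and with $\delta$-entropy at most $\delta^{-r}$ for all $\delta>0$, such that for every $\beta\in\mathcal T$*
$$\limsup_{n\to\infty}\ \inf_{\tilde\Delta_n}\Big\{\sup_{f_0\in\mathcal F_0}\mathbb P_{f_0}(\tilde\Delta_n=1)+\sup_{f\in\Lambda_\beta(n^{-\nu})}\mathbb P_f(\tilde\Delta_n=0)\Big\}=1 .$$

## 5. Comments

*The correction to the published upper bound*

We may always take $r\le1/\beta^\star$, since $\Sigma(\beta^\star,C,M)$ itself has entropy $O(\delta^{-1/\beta^\star})$ (Lorentz, Golitschek and Makovoz 1996, Chapter 15). There are then two cases. If $2\beta r\le1$, Theorem 1 gives the rate $v_\beta$ announced by GP. This covers their whole statement when $\beta^\star\le1$, and every null class of logarithmic entropy whatever $\beta^\star$ is. If $2\beta r>1$, apply Proposition 1 with $1/(2+r)<\nu<2\beta/(4\beta+1)$. For any $A$ we eventually have $\Lambda_\beta(n^{-\nu})\subset\Lambda_\beta(Av_\beta)$, so no test attains the rate $v_\beta$ for that class.

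The second case does occur under the assumptions of GP. Take Gaussian errors, $\beta_\star=2$, $\beta^\star=3$, $\kappa=0.1$ and $r=1/4$. Then (A2.Sup) holds and the bound in (3) exceeds $0.41$, while $2\beta^\star r=3/2$.

The gap is in the proof of their Lemma 2. The exponent in their inequality (37) has the order of the smaller of two quantities, and only one of these is compared with the entropy of the net. The other is $n^{1/(4\beta+1)}$ up to a logarithmic factor, and it is the smaller one for large $\beta$.

*Origin of the arguments for the upper bound*

The expansion of the statistic and the use of the Berry–Esseen inequality follow GP; for the latter see also Ingster (2000). Lemma 1 is a discrete form of an inequality of Ingster on piecewise constant projections; see Ingster and Suslina (2003) and Arias-Castro, Pelletier and Saligrama (2018). A rate of the form $w_\beta$ appears, for known smoothness, in Bull and Nickl (2013). Rescaling a class instead of slicing it is a familiar device in learning theory (Bartlett, Bousquet and Mendelson 2005). The step specific to this paper is inequality (14), which makes that device work with four moments only.

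*Origin of the arguments for the lower bounds*

Random signs on bumps, mixed over dyadic scales, go back to Ingster (1993, 2000) and Spokoiny (1996), and are used by GP. Second moment computations with overlapping scales also occur elsewhere, for instance in Kotekal and Gao (2023). Proposition 1 uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999), Juditsky and Nemirovski (2002) and Cai and Low (2011). By this method, Blanchard, Carpentier and Gutzeit (2018) show that testing an orthant is almost as hard as estimation. Our counterexample reproduces that phenomenon under (A3).

## 6. Proofs

### 6.1. Proof of Theorem 1

*The noise.* Write
$$\zeta_m=\frac{nQ_m(\xi)}{\sqrt m\,\sigma^2}=\frac1{\sqrt m}\sum_{k=1}^m\eta_k,\qquad \eta_k=\frac m{n\sigma^2}\sum_{i,j\in I_k,\ i\ne j}\xi_i\xi_j .$$
The $\eta_k$ are independent and centered, and $\mathbb E\eta_k^2=2(m/n)^2n_k(n_k-1)\to2$ uniformly in $k$ and $m\in\mathcal M$. In a term of the expansion of $\eta_k^4$, each index occurs at most four times, and the mean vanishes if some index occurs only once. This leaves $O(n_k^4)$ terms, so $\mathbb E\eta_k^4\lesssim1$.

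The Berry–Esseen inequality (Petrov 1995, Theorem 5.4) states that the distribution function of the standardized sum differs from the standard normal one by at most a constant times $\sum\mathbb E|\eta_k|^3/(\sum\mathbb E\eta_k^2)^{3/2}$. Hence
$$\mathbb P\big(|\zeta_m|\ge\tfrac34\rho_n\big)\le2(\log n)^{-9/8+o(1)}+O(m^{-1/2}),$$
and the sum of these bounds over $\mathcal M$ tends to zero.

Let $\tilde\sigma_n^2$ be $\hat\sigma_n^2$ computed from $\xi$ in place of $Y$. It has mean $\sigma^2$, and variance $O(1/n)$ because its summands are 1-dependent. Therefore the event
$$\Omega_n=\Big\{\max_{m\in\mathcal M}|\zeta_m|<\tfrac34\rho_n,\quad|\tilde\sigma_n-\sigma|\le\sigma/10\Big\},$$
which depends only on the noise, has probability tending to one. For $f\in\Sigma(\beta,C,M)$, the triangle inequality gives
$$|\hat\sigma_n-\tilde\sigma_n|\le\max_i|f(x_i)-f(x_{i-1})|\le\max(C,M)\,n^{-1/4}.$$
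Thus $3/4\le\hat\sigma_n^2/\sigma^2\le2$ on $\Omega_n$.

*The first type error.* If $f\in\mathcal F_0$, then on $\Omega_n$ we have $T_{m,f}=\zeta_m\sigma^2/\hat\sigma_n^2<\rho_n$ for all $m\in\mathcal M$. This proves (4).

*The second type error.* Fix $\beta\in\mathcal T$, write $w=w_\beta$, and choose $m\in\mathcal M$ within a constant factor of $m_\beta$. The definitions give
$$w\le1,\qquad m^{-\beta}\lesssim w,\qquad \frac{\sqrt m}n\lesssim\frac{w^2}{t_n},\qquad\frac1n\le\frac{w^{2+r}}{t_n}. \tag{6}$$
For a bounded function $g$, define
$$s_k(g)=\sup_{A_k}|g|,\qquad\|g\|_{(m)}^2=\frac1m\sum_{k=1}^ms_k(g)^2 .$$
This is a norm, and $\|g\|_2\le\|g\|_{(m)}\le\|g\|_\infty$.

Let $f\in\Lambda_\beta(Aw)$ with $A\ge1$, and let $\mathcal G=\{f-f_0:f_0\in\mathcal F_0\}$. Every $g=f-f_0$ in $\mathcal G$ satisfies $\|g\|_{(m)}\ge Aw$ and
$$Q_m(Y-f_0)=Q_m(g)+2Z(g)+Q_m(\xi), \tag{7}$$
where
$$Z(g)=\frac1n\sum_{i=1}^n(Sg)_i\,\xi_i,\qquad(Sg)_i=\frac mn\sum_{j\in I_k\setminus\{i\}}g(x_j)\quad\text{for }i\in I_k .$$
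The next two lemmas are proved in the Appendix. Their constants do not depend on $A$.

**Lemma 1.** *There are constants $c_1,c_2>0$ such that $Q_m(g)\ge c_1\|g\|_{(m)}^2-c_2w^2$ for all $g\in\mathcal G$.*

**Lemma 2.** *Under (A1.Sup) and (E),*
$$\mathbb E\sup_{g\in\mathcal G}\frac{|Z(g)|}{\|g\|_{(m)}}\lesssim\frac w{\sqrt{t_n}} .$$

By Lemma 2 and Markov's inequality, outside an event of probability $O(t_n^{-1/2})$ we have $|Z(g)|\le w\|g\|_{(m)}$ for all $g\in\mathcal G$. For $A$ large, Lemma 1 then gives
$$Q_m(g)+2Z(g)\ge\Big(c_1-\frac{c_2}{A^2}-\frac2A\Big)\|g\|_{(m)}^2\ge\frac{c_1}2A^2w^2 .$$
If $\Omega_n$ also occurs, (6) and (7) yield
$$\inf_{f_0\in\mathcal F_0}T_{m,f_0}\ge\frac{c_1A^2}{4\sigma^2}\,\frac{nw^2}{\sqrt m}-\rho_n\ge c_3A^2t_n-\rho_n,$$
with a constant $c_3>0$. This is at least $\rho_n$ for $A$ large. Hence $\mathbb P_f(\Delta_n=0)\le\mathbb P(\Omega_n^c)+O(t_n^{-1/2})$ uniformly in $\beta$ and $f$, which proves (5). ∎

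### 6.2. Proof of Theorem 2

We use two elementary facts. If $P_0$ and $P_1$ are mixtures of laws from the null hypothesis and from the alternative respectively, the sum of the maximal errors of any test is at least
$$1-\tfrac12\textstyle\int|dP_1-dP_0|\ \ge\ 1-\tfrac12\sqrt{\chi^2},\qquad\chi^2=\int(dP_1/dP_0)^2\,dP_0-1. \tag{8}$$
If $R_u$ is the likelihood ratio of $\mathcal N(y+u,\sigma^2I)$ to $\mathcal N(y,\sigma^2I)$, then under the latter law
$$\mathbb E\,R_uR_{u'}=\exp\Big(\sigma^{-2}\sum_iu_iu'_i\Big). \tag{9}$$

First, we construct the bumps. Let $\phi$ be the $p$-th derivative of a nonzero $C^\infty$ function with compact support in $(0,1)$, normalized by $\|\phi\|_2=1$. It is orthogonal to the polynomials of degree less than $p$. Put $L=\max_{0\le\ell\le p}\|\phi^{(\ell)}\|_\infty$ and, for $\theta\in\mathbb R^m$,
$$\Phi_\theta(x)=\sum_{k=1}^m\theta_k\,\phi(mx-k+1),\qquad\text{so that}\qquad\|\Phi_\theta\|_2^2=\frac1m\sum_k\theta_k^2 .$$
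Suppose $\max_k|\theta_k|\le1$. For $\beta\in\mathcal T$ and $\ell=\lceil\beta\rceil-1$,
$$|\Phi_\theta^{(\ell)}(x)-\Phi_\theta^{(\ell)}(y)|\le Lm^\ell\min(2,m|x-y|)\le2Lm^\beta|x-y|^{\beta-\ell}.$$
Since also $\|\Phi_\theta\|_\infty\le L$ and $\|\Phi_\theta'\|_\infty\le Lm$, we get
$$m^{-\beta}\Phi_\theta\in\Sigma(\beta,2L,L). \tag{10}$$

Second, we define the prior. Let $\bar\beta=(\beta_\star+\beta^\star)/2$. Let $\mathcal J$ be the set of integers $j$ such that $2^j=(n/t_n)^{2/(4\beta_j+1)}$ for some $\beta_j\in[\beta_\star,\bar\beta]$. Its cardinality is of order $\log n$. Writing $v_j=v_{\beta_j}$, we have
$$v_j=2^{-j\beta_j},\qquad nv_j^2=2^{j/2}t_n. \tag{11}$$
Fix $a>0$ with $4aL\le\min(C-C',M-M')$ and $64a^4L^4\le\sigma^4$. Draw $j$ uniformly from $\mathcal J$, then $\theta$ uniformly from $\{-1,1\}^{2^j}$, and set
$$f=\tilde f_0+u,\qquad u=2av_j\Phi_\theta .$$

Third, we check that every such $f$ is an alternative. By (10) and (11), $f\in\Sigma(\beta_j,C,M)$. On each bin, any $f_0\in\mathcal F_0$ is within $C2^{-j\beta^\star}$ of a polynomial of degree less than $p$. Hence $|\int f_0\Phi_\theta|\le C2^{-j\beta^\star}$, and this applies to $\tilde f_0$ too. Since $\|\Phi_\theta\|_2=1$ and $\beta_j\le\bar\beta<\beta^\star$, for large $n$
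$$\|f-f_0\|_2\ge\int(f-f_0)\Phi_\theta\ge2av_j-2C2^{-j\beta^\star}\ge av_j .$$
Thus $f\in\Lambda_{\beta_j}(av_{\beta_j})$.

Fourth, we bound the $\chi^2$ divergence of the resulting mixture from $\mathbb P_{\tilde f_0}$. Let $u'$ be an independent copy of $u$, with scale $j'$. By (9),
$$1+\chi^2=\mathbb E\exp\Big(\sigma^{-2}\sum_iu(x_i)u'(x_i)\Big).$$
Condition on $j$ and $j'$, assume by symmetry that $j\ge j'$, and condition also on $u'$. Then $\sum_iu(x_i)u'(x_i)=\sum_{k\le2^j}\theta_kb_k$, where the $b_k$ are fixed and $|b_k|\le8a^2L^2\,n2^{-j}v_jv_{j'}$ by (1). By (11) and the choice of $a$,
$$\sum_kb_k^2\le\sigma^4t_n^2\lambda,\qquad\lambda=2^{-|j-j'|/2}\le1 .$$
Using $\cosh x\le e^{x^2/2}$ and $y^\lambda\le1+\lambda y$, we bound the conditional expectation by
$$\prod_k\cosh(b_k/\sigma^2)\le e^{\lambda t_n^2/2}=\big(\sqrt{\log n}\big)^{\lambda}\le1+\lambda\sqrt{\log n}.$$
Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, averaging over $j$ and $j'$ gives
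$$\chi^2\le\frac{6\sqrt{\log n}}{\operatorname{card}\mathcal J}\to0 .$$
The theorem follows from (8). ∎

### 6.3. Proof of Proposition 1

Choose $\alpha>1/r$ and $\gamma\in(0,1)$ with $\alpha/(2\alpha+\gamma)<\nu$. This is possible because the ratio tends to $1/(2+r)$ as $\alpha\to1/r$ and $\gamma\to1$. Choose an integer $q$ with $q(1-\gamma)>1$. For $m=2^j$ with $j\ge j_0$, put
$$h=m^{-\alpha},\qquad f_\theta=h(1+\Phi_\theta),\qquad\theta\in\{0,\dots,q\}^m .$$
Since $\alpha>\beta^\star$, (10) shows that for $j_0$ large all these functions lie in $\Sigma(\beta,C,M)$ for every $\beta\in\mathcal T$. Let $\mathcal F_0$ consist of $0$ and of the $f_\theta$, at all levels $j\ge j_0$, whose coordinates $\theta_k$ are all even.

*Entropy.* We have $\|f_\theta\|_\infty\le bm^{-\alpha}$, with $b=1+qL$. So a $\delta$-net is formed by $0$ and the elements of the levels with $m<X$, where $X=(b/\delta)^{1/\alpha}$. If there is no such level, the entropy is zero. Otherwise $\delta<b2^{-j_0\alpha}$ and $X>1$, and the net has at most $(q+1)^{2X}$ elements. As $1/\alpha<r$, we have $2X\log(q+1)\le\delta^{-r}$ for all these $\delta$ once $j_0$ is large.

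*Separation.* Fix a level $m$ and take $n=\lceil m^{2\alpha+\gamma}\rceil$, so that $n^{-\nu}=o(h)$ as $m\to\infty$. Suppose that all the coordinates of $\theta$ are odd. Then $f_\theta$ is at $L_2$ distance at least $h$ from the null functions of its own level. Its integral is $h$, which differs by at least $(1-2^{-\alpha})h$ from the integral of every other null function. Hence $f_\theta\in\Lambda_\beta(n^{-\nu})$ for large $m$.

*Indistinguishability.* Let $\mu_0$ and $\mu_1$ be the probability measures giving mass $2^{1-q}\binom ql$ to the even and to the odd $l\in\{0,\dots,q\}$ respectively. A $q$-th finite difference annihilates the polynomials of degree less than $q$. So $\mu=\mu_1-\mu_0$ has vanishing moments of orders $0,\dots,q-1$. Let $P_0$ and $P_1$ be the laws of $Y$ when the $\theta_k$ are i.i.d. with law $\mu_0$ and $\mu_1$. Both are products over the bins.

On the $k$-th bin, let $\pi_0$ and $\pi_1$ be the densities of the two factors with respect to the law for $\theta_k=0$. Then $\pi_0\ge\mu_0(0)=2^{1-q}$. Put
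$$\tau=\frac{h^2}{\sigma^2}\sum_{i\in I_k}\phi(mx_i-k+1)^2\lesssim\frac{nh^2}m\lesssim m^{\gamma-1}.$$
Taking expectations under $\theta_k=0$ and using (9), we bound the divergence on this bin by
$$\mathbb E\frac{(\pi_1-\pi_0)^2}{\pi_0}\le2^{q-1}\sum_{l,l'}\mu(l)\mu(l')e^{ll'\tau}=2^{q-1}\sum_{d\ge q}\frac{\tau^d}{d!}\Big(\sum_l\mu(l)\,l^d\Big)^2\lesssim m^{-q(1-\gamma)} .$$
Since $1+\chi^2$ is multiplicative over the bins, the divergence of $P_1$ from $P_0$ is at most $\exp\{O(m^{1-q(1-\gamma)})\}-1$, which tends to zero. Apply (8) along this sequence of sample sizes. ∎

## APPENDIX

**Proof of Lemma 1.** Let $\bar g_l$ be the mean of $g(x_i)$ over $i\in I_l$. By continuity, $\bar g_l=g(z_l)$ for some $z_l\in A_l$.

For each $k$, choose a set $J_k\subset\{1,\dots,m\}$ of $2p$ consecutive indices containing $k$. The corresponding bins form an interval of length $2p/m$. Taylor's formula, applied to $f$ and to $f_0$, gives a polynomial $P$ of degree less than $p$ with $|g-P|\lesssim m^{-\beta}$ on this interval.

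Taking every second $l\in J_k$ gives $p$ points $z_l$ at mutual distances at least $1/m$. Their Lagrange basis polynomials are bounded by $(2p)^{p-1}$ on the interval. Interpolating $P$ at these points, we obtain
$$s_k(g)\lesssim\max_{l\in J_k}|\bar g_l|+m^{-\beta}.$$
Each $l$ belongs to at most $4p$ of the sets $J_k$. Squaring, averaging over $k$ and using (6), we get
$$\|g\|_{(m)}^2\lesssim\frac1m\sum_l\bar g_l^2+w^2. \tag{12}$$
On the other hand, by (1),
$$Q_m(g)=\frac m{n^2}\sum_k\Big(n_k^2\bar g_k^2-\sum_{i\in I_k}g(x_i)^2\Big)\ge\frac1{4m}\sum_k\bar g_k^2-\frac{2m}n\|g\|_{(m)}^2 .$$
Since $m/n\to0$ uniformly on $\mathcal M$, the lemma follows from (12). ∎

**Proof of Lemma 2.** Let
$$\mathcal U=\{0\}\cup\{wg/\|g\|_{(m)}:g\in\mathcal G\}.$$
By linearity of $Z$, we must show that $\mathbb E\sup_{\mathcal U}|Z|\lesssim w^2/\sqrt{t_n}$.

Write $N(\cdot,\cdot,\epsilon)$ for covering numbers by closed balls, and let $\varepsilon_i$ be independent random signs, independent of $\xi$. We use two standard inequalities, valid for a bounded set $D\subset\mathbb R^n$ containing $0$ (van der Vaart and Wellner 1996, Lemma 2.3.6 and Corollary 2.2.8). They are the symmetrization inequality and Dudley's bound for the Euclidean distance:
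$$\mathbb E\sup_{y\in D}\Big|\sum y_i\xi_i\Big|\le2\,\mathbb E\sup_{y\in D}\Big|\sum\varepsilon_iy_i\xi_i\Big|,\qquad\mathbb E\sup_{y\in D}\Big|\sum\varepsilon_iy_i\Big|\lesssim\int_0^\infty\!\sqrt{\log N(D,|\cdot|,\epsilon)}\,d\epsilon .$$
Applying the first, and then the second conditionally on $\xi$, gives
$$\mathbb E\sup_{\mathcal U}|Z|\lesssim\mathbb E\int_0^\infty\!\sqrt{\log N(\mathcal U,d_\xi,\epsilon)}\,d\epsilon,\qquad d_\xi(u,u')^2=\frac1{n^2}\sum_i\xi_i^2\,(S(u-u'))_i^2 . \tag{13}$$

(a) *Entropy of $\mathcal U$.* In any norm, $\big\|g/\|g\|-g'/\|g'\|\big\|\le2\|g-g'\|/\|g\|$. As $\|g\|_{(m)}\ge w$ on $\mathcal G$, the map $g\mapsto wg/\|g\|_{(m)}$ is 2-Lipschitz there for $\|\cdot\|_{(m)}$. This norm is dominated by the supremum norm, so (E) gives
$$\log N(\mathcal U,\|\cdot\|_{(m)},\delta)\lesssim\delta^{-r}\qquad\text{for }0<\delta<w .$$
For $\delta\ge w$, the ball centered at $0$ covers $\mathcal U$.

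(b) *Comparison of the distances.* Put
$$W_k=\sum_{i\in I_k}\xi_i^2,\qquad V=\Big(\frac1n\sum_k(W_k-\mathbb EW_k)^2\Big)^{1/2}.$$
Then $\mathbb EW_k\le2\sigma^2n/m$ and $\mathbb EV^2\le\mathbb E\xi_1^4$.

For $u,u'\in\mathcal U$, write $s_k=s_k(u-u')$ and $\delta=\|u-u'\|_{(m)}\le2w$, so that $\sum s_k^2=m\delta^2$. The functions in $\mathcal U$ are bounded by $2M$, hence
$$\sum s_k^4\le4M\sum s_k^3\le4M(m\delta^2)^{3/2}.$$
By (1), $|(S(u-u'))_i|\le s_k$ for $i\in I_k$. Centering the $W_k$ and applying the Cauchy–Schwarz inequality, we find
$$d_\xi(u,u')^2\le\frac1{n^2}\sum_ks_k^2W_k\le\frac{2\sigma^2\delta^2}n+\frac V{n^{3/2}}\Big(\sum_ks_k^4\Big)^{1/2}\lesssim\delta^{3/2}\bigg(\frac{\sqrt w}n+V\Big(\frac{\sqrt m}n\Big)^{3/2}\bigg).$$
By (6) and $r\le1/2$, both $\sqrt w/n$ and $(\sqrt m/n)^{3/2}$ are $\lesssim w^{5/2+r}/t_n$. Therefore, for a constant $c_4$ and all $u,u'\in\mathcal U$,
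$$d_\xi(u,u')\le B\,\|u-u'\|_{(m)}^{3/4},\qquad B=c_4\sqrt{1+V}\ \frac{w^{5/4+r/2}}{\sqrt{t_n}} . \tag{14}$$

(c) *Conclusion.* Substitute $\epsilon=B\delta^{3/4}$ in (13). By (a) and (14),
$$\mathbb E\sup_{\mathcal U}|Z|\lesssim\mathbb EB\int_0^w\delta^{-r/2-1/4}\,d\delta\lesssim w^{3/4-r/2}\,\mathbb EB\lesssim\frac{w^2}{\sqrt{t_n}} .\qquad∎$$
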